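\documentclass{elsarticle}

\usepackage{mathtools,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Renovation cannot match RED in a large overloaded $M/D/1/N$ queue that is kept away from full}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this note general renovation is compared with RED, acting on the current queue size, in the $M/D/1/N$ queue with load $\rho$.
If $\rho\le1$, then at equal loss probability every renovation rule is within the factor $2e$ of RED in the mean number in the system.
If $\rho>1$ and this mean must not exceed a large level $\ell\le(1-\delta)N$, with $\rho$ and $\delta>0$ fixed, then the least possible loss in excess of $1-1/\rho$ is exponentially small in $\ell$ for RED.
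For the two options of renovation it is of exact order $1/\ell$ and $1/\ell^2$.
An explicit two-point distribution attains both orders.
The dependence on $\rho$ as $\rho\downarrow1$ is also found, up to constant factors.
\end{abstract}

\end{frontmatter}

\section{System description}

A single server with $N\ge2$ waiting places is fed by a Poisson flow of rate $\lambda$.
Every service lasts $d$ units of time, and arrivals that find no free place are lost. Put $\rho=\lambda d$.

A \textit{renovation rule} is a probability vector $(q_0,\dots,q_N)$.
At each service completion an independent random number $J$ is drawn, with $\PP\{J=k\}=q_k$.
If $i\ge1$ customers are waiting and $J<i$, then $J$ of them are removed.
For the case $J\ge i$ Konovalov and Razumchik \cite{KR17} propose two options.

\smallskip
\noindent\textit{Option 1}. All waiting customers but one are removed.

\noindent\textit{Option 2}. Nobody is removed.
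\smallskip

Under a \textit{RED rule} there is no renovation, and an arrival that finds $n$ customers in the system is dropped with probability $d_n$, where $d_0=0$ and $d_{N+1}=1$.
This is the usual queueing model \cite{BMB} of the algorithm from \cite{FJ}.
A RED rule is a \textit{threshold rule} if, for some $K\ge1$, $d_n=0$ for $n\le K$ and $d_n=1$ for $n\ge K+2$.

Renovation goes back to \cite{Kreinin}. Stationary characteristics for a given vector $(q_k)$ are obtained in \cite{ZP,Zar,KR17}, and a delayed variant, which is not covered here, is studied in \cite{KR23}.
The experiments reported in \cite{KR17,KR18} suggest that renovation can perform as well as RED.
It is pointed out in \cite{KR17} that no analytic way of choosing $(q_k)$ is known.
We determine, up to constant factors, when renovation can match RED in loss and mean queue size, and how $(q_k)$ should be chosen.

Let $L$ be the stationary mean number in the system, $P_0$ the probability that the system is empty and $\pi$ the loss probability.
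Since the throughput is $(1-P_0)/d$, we have $\pi=1-(1-P_0)/\rho$.

\begin{theorem}\label{t1}
Take any renovation rule, under either option.

(a) For every $\rho$ there is a threshold rule with the same $\pi$, under which the stationary number in the system is stochastically no larger.

(b) If $\rho\le1$, then $L\le2e^{\rho}L_{\rm RED}$, where $L_{\rm RED}$ is the mean number in the system under any RED rule with the same $\pi$.
\end{theorem}

If $\rho>1$, the fraction $1-1/\rho$ of customers is lost in any case, and a rule controls only the \textit{excess loss}
$$
\varepsilon=\pi-(1-1/\rho)=P_0/\rho .
$$
Denote by $\varepsilon_{\rm RED}(\ell)$, $\varepsilon_1(\ell)$ and $\varepsilon_2(\ell)$ the infimum of $\varepsilon$ over all rules with $L\le\ell$, for RED, Option 1 and Option 2.
Put $a=\rho-1$, and let $\theta$ be the positive root of $\theta=\rho(1-e^{-\theta})$.
Since $1+\theta/2\le\theta/(1-e^{-\theta})\le1+\theta$, we have $a\le\theta\le2a$.

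\begin{theorem}\label{t2}
Fix $\bar\rho>1$ and $\delta\in(0,1)$. There is $\ell_0=\ell_0(\bar\rho,\delta)$ such that for $1<\rho\le\bar\rho$ and $\ell_0\le\ell\le(1-\delta)N$
\begin{equation}\label{main}
\varepsilon_{\rm RED}(\ell)\asymp\Big(a+\frac1\ell\Big)e^{-\theta\ell},\qquad
\varepsilon_1(\ell)\asymp\frac1\ell,\qquad
\varepsilon_2(\ell)\asymp\frac1{\ell(1+a\ell)} .
\end{equation}
Here $\asymp$ means that the ratio lies between positive constants depending only on $\bar\rho$ and $\delta$.
Under both options the rule
\begin{equation}\label{rule}
K=\Big\lfloor\frac{\ell-1}4\Big\rfloor,\qquad q_K=\frac{4aK+2}{K^2},\qquad q_0=1-q_K
\end{equation}
has $L\le\ell$ and attains the order given in \eqref{main}.
\end{theorem}

Thus, in the range of Theorem~\ref{t2}, optimally tuned renovation has excess loss comparable with that of the best RED rule if and only if $(\rho-1)\ell$ stays bounded.
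At a fixed load $\rho>1$, excess loss $\varepsilon$ costs a mean queue of order $\log(1/\varepsilon)$ under RED, $1/\sqrt\varepsilon$ under Option 2 and $1/\varepsilon$ under Option 1.
Some restriction like $\ell\le(1-\delta)N$ is needed, since renovation with $q_0=1$ is itself a threshold rule, which keeps the buffer almost full.

The logarithmic law for threshold admission is known in other models \cite{Neely,TS,QV}, and so is the law $1/\varepsilon$ for state-independent admission \cite{QV}.
The square-root laws of \cite{BG,QV} come from the curvature of a cost or reward function, which is absent here.
The main work below is the lower bound for Option 2. There the rate of removal grows with the queue size, and the vector $(q_k)$ may mix any number of scales.

Throughout, $c$ and $C$ are positive constants that depend only on $\bar\rho$ and $\delta$ and may change from line to line. The level $\ell_0$ is taken as large as needed. For $\rho\le1$ we put $\theta=0$.

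\section{RED}

\subsection{Stationary distribution}

Everything in this subsection holds both for RED and for renovation.
Consider one service in the stationary regime.
Let $W$ and $Y$ be the numbers of waiting customers at its beginning and at its end, and let $A$ be the number of arrivals during it. Put
$$
\beta_j=\PP\{A=j\}=e^{-\rho}\rho^j/j!,\qquad\kappa=\beta_0=e^{-\rho}.
$$
Let $R$ be the number removed at the completion ($R=0$ for RED) and $X=Y-R$.
Primes refer to the next service, so $W'=(X-1)^+$.
The number of customers lost in one step is
$$
Z=(W+A-1)^+-W'\ge0 .
$$
State $0$ is accessible from every state, so the stationary distribution is unique.
Write $w_n$, $y_n$, $x_n$ for the distributions of $W$, $Y$, $X$, and put
$$
F(n)=\PP\{Y\le n\},\qquad G(n)=1-F(n),\qquad m=\EE Y\le\EE W+\rho .
$$

A service is followed by an idle period, of mean $1/\lambda$, exactly when $Y=0$.
During a service the queue size lies between $W$ and $Y$. Hence
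\begin{equation}\label{basic}
P_0=\frac{y_0}{\rho+y_0},\qquad 1+\EE W\le\frac L{1-P_0}\le1+m,\qquad \EE Z=\rho-1+\kappa w_0,
\end{equation}
where the last relation follows from $\EE W'=\EE W$.
Also $y_0\ge\kappa w_0$, with equality for renovation and for RED with $d_1=0$.

Equating the probabilities of crossing a level downwards and upwards, we get
\begin{equation}\label{cross}
\kappa w_{n+1}\le\sum_{i=0}^nw_i\,\PP\{A>n+1-i\},\qquad n\ge0 .
\end{equation}
Let $(u_n)$ solve \eqref{cross} with equality and $u_0=1$.
The sum $\sum_{j\ge0}e^{-\theta j}\PP\{A>j\}$ equals $\min(\rho,1)$, and its first term is $1-\kappa$.
So by induction
\begin{equation}\label{growth}
w_n\le u_nw_0\le e^{\theta n}w_0 .
\end{equation}

Now let $\rho>1$, $n\ge0$ and $g_n(w)=\min(1,e^{-\theta(w-n)})$.
Since $\EE e^{-\theta(A-1)}=1$, Jensen's inequality gives $\EE g_n(w+A-1)\le g_n(w)$.
At $w=n$ the difference is $\kappa(e^\theta-1)$. By stationarity,
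\begin{equation}\label{mart}
\kappa(e^\theta-1)w_n\le\EE\,[g_n(W')-g_n(W'+Z)] .
\end{equation}
We will use it together with the bound
\begin{equation}\label{incr}
g_n(w)-g_n(w+j)\le j(e^\theta-1)e^{-\theta(w+1-n)},\qquad w\ge n,\ j\ge0 .
\end{equation}

\subsection{Loss probability}

Theorem~\ref{t1}(a) follows by a standard level-crossing comparison.
Mark by a star the quantities for a threshold rule.
For such a rule $W^*\le K$, and \eqref{cross} is an equality for $n\le K-2$. Hence $w_n^*=u_nw_0^*$ for $n<K$.
As $K$ and $d_{K+1}$ vary, $w_0^*$ passes continuously from $1$ to $1/\sum_{n<N}u_n$.
By \eqref{growth} we can therefore choose them so that $w_0^*=w_0$.
The two rules then have the same $P_0$ and $\pi$, and \eqref{growth} shows that $W^*$ is stochastically no larger than $W$.
After $j$ arrivals within a service, the queue size is $\min(W+j,N)$ under renovation and at most $\min(W^*+j,N)$ under RED. This proves Theorem~\ref{t1}(a).

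We turn to Theorem~\ref{t2}.
By \eqref{basic}, $\varepsilon\asymp y_0\ge\kappa w_0$. So it is enough to bound $y_0$ from above for one rule with $L\le\ell$, and $w_0$ from below for all of them.
The three expressions in \eqref{main} do not exceed $1/\ell$, so in all the lower bounds we may assume that $P_0\le1/\ell$.
Then \eqref{basic} gives
\begin{equation}\label{red}
\EE W\le\ell+1,\qquad m\le(1+\delta/2)\ell\le(1-\delta/2)N .
\end{equation}

Take any RED rule with $d_n=0$ for $n\le K$, where $K\ge1$.
Then $Z>0$ implies $W'\ge K-1$, and \eqref{basic}, \eqref{mart}, \eqref{incr} with $n=0$ give $y_0\le e^{-\theta K}(a+y_0)$. Thus
$$
y_0\le\frac a{e^{\theta K}-1}\le\Big(\theta+\frac1K\Big)e^{-\theta K},
$$
whatever the values of $d_n$ above $K$.
Choosing $K=\lfloor\ell\rfloor-1$ and $d_n=1$ for $n>K$, we get $L\le\ell$ and the upper bound for $\varepsilon_{\rm RED}(\ell)$.

For the lower bound, first let $\theta\ell\le1$. Then $1/2\le\PP\{W\le2\ell+2\}\le C\ell w_0$ by \eqref{red} and \eqref{growth}, as required.
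If $\theta\ell>1$, define $\nu$ by $w_0=(\theta/\rho)e^{-\theta\nu}$.
Since $1-e^{-\theta}=\theta/\rho$, \eqref{growth} gives $\PP\{W\le n\}\le e^{\theta(n-\nu)}$, and so
$$
\ell+1\ge\EE W\ge\sum_{0\le n\le\nu}\big(1-e^{\theta(n-\nu)}\big)\ge\nu-\rho/\theta .
$$
Hence $w_0\ge c\theta e^{-\theta\ell}$, and the first relation in \eqref{main} is proved.

\section{Option 1}

\subsection{Stationary distribution}

The results of this subsection are proved for both options at once.
Under renovation $Y=\min(W+A,N)$, so that
\begin{equation}\label{conv}
y_n=\sum_{j=0}^n\beta_jw_{n-j}>0,\qquad0\le n<N .
\end{equation}
The lemma below rests on the observation that excursions above a high level are no longer than excursions above a low one.

\begin{lemma}\label{l1}
Under either option, $y_n\ge\kappa w_iG(n)$ for $0\le i\le n$. Consequently
\begin{equation}\label{haz}
my_0\le1,\qquad y_n\ge\kappa\,\frac{F(n)G(n)}{n+1},\quad n\ge0 .
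\end{equation}
\end{lemma}

\begin{proof}
We may assume $n<N$. For $k\ge1$, start from a completion with $Y=\min(n+k,N)$, and count completions up to and including the first one with $W'\le n$.
Let $\tau_n(k)$ be the mean length of this run, and put $\sigma_n=\sum_{k\ge1}\beta_k\tau_n(k)$.
Every completion with $Y>n$ belongs to exactly one run that begins with $W\le n<W+A$. Therefore
$$
G(n)=\sum_{j=0}^nw_{n-j}\sum_{k\ge1}\beta_{j+k}\tau_n(k).
$$
Since $\kappa\beta_{j+k}\le\beta_j\beta_k$, this and \eqref{conv} give $w_n\sigma_n\le G(n)\le y_n\sigma_n/\kappa$.

Next, $\tau_n(k)\le\tau_i(k)$ for $i\le n$. To see this, drive the two runs by the same values of $A$ and $J$.
We claim that, while the upper run lasts, the upper queue exceeds the lower one by an amount in $[0,n-i]$, so that the lower run lasts too.
Arrivals and truncation at $N$ preserve this property. So does the map $Y\mapsto(Y-1-J)^+$ of Option 1.
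Under Option 2 a completion changes the difference only if $J$ is smaller than the upper queue size but not smaller than the lower one.
In that case the upper queue has $W'<n-i$, and its run ends.

Thus $\kappa w_iG(n)\le y_nw_i\sigma_n\le y_nw_i\sigma_i\le y_n$.
Taking $i=0$ and summing over $n$, we get the first bound in \eqref{haz}.
Averaging over $0\le i\le n$ and using $W\le Y$, we get the second.
\end{proof}

Theorem~\ref{t1}(b) follows. By \eqref{basic}, rules with the same $\pi$ have the same $P_0$ and $y_0$.
For renovation, $L\le(1-P_0)(1+1/y_0)$ by \eqref{haz}.
For RED with $\rho\le1$ we have $w_n\le w_0\le y_0/\kappa$ by \eqref{growth}, so
$$
\frac{L_{\rm RED}}{1-P_0}\ge\sum_{n\ge0}\PP\{W\ge n\}\ge\sum_{n\ge0}(1-nw_0)^+\ge\frac12+\frac1{2w_0}\ge\frac\kappa2\Big(1+\frac1{y_0}\Big).
$$

We also need a second-moment relation, obtained as in Kingman's bound \cite{Kingman}.
Let $O=(W+A-N)^+$ be the overflow, so that $Z=O+R$.
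Then $Y'+O'=X+\xi$, where $\xi=A'-\one\{Y>0\}$ and $\EE\xi^2\le\rho+\rho^2$.
For $\rho>1$ and $0\le z\le N$ we have
$$
(X+\xi-z)^2\ge(Y'-z)^2+2(N-z)O'
$$
and $\EE(X-z)\xi=a\,\EE(X-z)-zy_0\le a(m-z)$.
Taking expectations, we obtain
\begin{equation}\label{quad}
2(N-z)\EE O+\EE\,[R(2Y-2z-R)]\le2a(m-z)+\rho+\rho^2 .
\end{equation}

\subsection{Loss probability}

\noindent\textit{Upper bound}. Consider the rule \eqref{rule}, still under either option, and put $r=Kq_K=4a+2/K$.
For large $\ell_0$ we have $q_K\le1$ and $\rho+\rho^2=2+3a+a^2\le rK$.
Also $\EE[R(2Y-R)]\ge\EE[RY]\ge r(m-K)$.
So \eqref{quad} with $z=0$ gives $2N\EE O+rm/2\le2rK$.
Hence $L\le1+4K\le\ell$ and $\EE O\le r$.
By \eqref{basic}, $y_0\le\EE O+\EE R\le2r$, and therefore
\begin{equation}\label{small}
y_0\le12/K\qquad\text{if }aK\le1 .
\end{equation}

Let $aK>1$, so that $r\le6a$, and let $n\le3K$.
Split the difference in \eqref{mart} at the point $W'+R$, which equals $N-1$ when $O>0$.
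Using \eqref{incr}, $e^\theta-1\ge a$ and $e^{-\theta(N-n)}\le e^{-aK}\le(aK)^{-2}$, we get
\begin{equation}\label{large}
\kappa w_n\le\frac1a\,\EE\,[g_n(W');R>0]+\frac6{aK^2}\le\frac{12}K,\qquad0\le n\le3K .
\end{equation}
In both cases $y_0\le12/K$, so $\varepsilon_1(\ell)\le C/\ell$.

\medskip
\noindent\textit{Lower bound}. Take any rule under Option 1 that satisfies \eqref{red}.
We use the duality between reflected and absorbed random walks \cite{Siegmund}.
Put $H(n)=\PP\{W\le n\}$, $B=J+1$, $T=\min(N,\lceil4\ell\rceil)$ and $S=\min(B,T)-A$.
Since $W'=(\min(W+A,N)-B)^+$, for $n\ge0$ we have
\begin{equation}\label{dual}
\EE H(n+S)\le H(n)\le\PP\{n+B\ge T\}+\EE\,[H(n+S);\,n+B<T].
\end{equation}
By \eqref{red}, $\EE W\le(1-\delta/2)T$, so Markov's inequality gives $H(\lfloor(1-\delta/4)T\rfloor)\ge\delta/4$.
Define $\alpha$ by $\alpha T=(4/\delta)\log(4/(\kappa\delta))$.
Then $s=\max_nH(n)e^{-\alpha n}$ is at least $e^{-\alpha T}/\kappa$.
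Hence $s\,\EE[e^{\alpha(n+S)}\mid B]\ge1$ on the event $n+B\ge T$.
At the point where the maximum is attained, the right inequality in \eqref{dual} now yields $\EE e^{\alpha S}\ge1$.

Start a random walk with steps $S$ at $0$, and stop it when it leaves $\{0,\dots,T-1\}$.
Let $p^*$ be the probability that it leaves upwards.
Along this walk $e^{\alpha n}$ is a bounded submartingale and, by \eqref{dual}, $H(n)$ is a bounded supermartingale. So
$$
1\le e^{-\alpha}+p^*e^{2\alpha T},\qquad w_0=H(0)\ge p^*\delta/4 .
$$
Thus $w_0\ge c/\ell$, and the second relation in \eqref{main} is proved.

\section{Option 2}

\subsection{Stationary distribution}

Under Option 2 large removals are cancelled when the queue is short, and this protects the server from idling.
We show that the distribution of $Y$ still has a linear lower bound up to its median.

\begin{proposition}\label{p1}
Under the assumptions of Theorem~\ref{t2}, every rule under Option 2 that satisfies \eqref{red} has
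$$
y_n\ge c\,(n-a)^+/\ell^2\qquad\text{whenever }G(n)\ge1/2 .
$$
\end{proposition}

The proof has five steps. The idea is that, by convexity, the sequence $y_n$ cannot touch a slightly convex function from below (Step 5).
This could fail if large removals often ended far below their starting point, which is excluded in Step 3.
Step 4 carries the bound down to the levels where Step 3 applies.

\medskip
\noindent\textit{Step 1. The mean of the moderate removals}.
Put $M=\lceil8\ell\rceil$. By \eqref{red}, $M\ge4m$ and $N-m\ge cM$. For $k\ge1$ let
$$
\mu_k=\PP\{R=k\}=q_kG(k),\qquad V=1+\sum_{k\le M}k^2\mu_k .
$$
Since $\EE[Y\mid R=k]=\EE[Y\mid Y>k]\ge\max(m,k)$, relation \eqref{quad} with $z=m$ gives
$$
2(N-m)\EE O\le\rho+\rho^2+\sum_kk\mu_k\min(k,2m-k)\le CV-\frac M2\sum_{k>M}k\mu_k .
$$
By \eqref{basic}, $\EE O+\sum_kk\mu_k\ge a$. Hence, for a constant $C_1=C_1(\bar\rho,\delta)$,
\begin{equation}\label{mean}
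\sum_{k\le M}k\mu_k\ge a-C_1V/M .
\end{equation}
Put $\Delta=(C_1+1)V/M$ and $\Lambda=7(C_1+1)e^{\bar\rho}$, so that
\begin{equation}\label{Lam}
\Lambda V/M\ge7\Delta/\kappa .
\end{equation}

\medskip
\noindent\textit{Step 2. The balance equations}.
Let $F_X(i)=\PP\{X\le i\}$. For $i\ge1$, by the definition of Option 2,
\begin{align}
x_i&=\Big(1-\sum_{1\le k<i}q_k\Big)y_i+\sum_{k\ge1}q_ky_{i+k},\label{bx}\\
F_X(i)&=F(i)+\sum_{k\ge1}q_k\,\PP\{\max(i,k)<Y\le i+k\}.\label{bF}
\end{align}

\begin{lemma}\label{l2}
Let $(f,v)$ be either of the pairs of sequences $(y,x)$ and $(F,F_X)$, and let $0\le n<N$.
Let $t(z)=f(n)+\gamma(z-n)$, where $\gamma>0$ and $t(a)\le0$.
If $v(i)\ge t(i+a-\Delta)$ for $1\le i\le n$, then
$$
v(n+1)\le t(n+1+a-\Delta)+\gamma\Delta/\kappa .
$$
\end{lemma}

\begin{proof}
From \eqref{conv} and $W'=(X-1)^+$ we have $f(n)\ge\sum_{j=0}^n\beta_jv(n+1-j)$.
For $j>n$ we have $t(n+1-j+a-\Delta)\le t(a)\le0$. So
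$$
f(n)\ge\EE\,t(n+1-A+a-\Delta)+\kappa\,[v(n+1)-t(n+1+a-\Delta)].
$$
The expectation equals $f(n)-\gamma\Delta$.
\end{proof}

Let $\eta\le e^{-\bar\rho}/18$ be a positive constant, to be fixed in Step 3.
Let $b$ be the largest integer in $[0,2M]$ with
$$
F(b)<\eta(b+1)^2/M^2,
$$
and put $b=-1$ if there is none.
Considering a service without arrivals, we see that $F(n)\ge\kappa F(n+1)$ for $n\ge0$.
So if $b$ is less than a constant $b_0$, then $F(n)\ge c(n+1)^2/M^2$ for all $0\le n\le2M$, and the proposition follows from \eqref{haz}.

From now on $b\ge b_0$, where $b_0$ is chosen after $\Lambda$ and $\eta$.
We have $F(b+1)\le F(b)/\kappa<9\eta/\kappa\le1/2$. Together with Markov's inequality this gives
\begin{equation}\label{half}
G(k)>1/2\ \text{ for }k\le b+1,\qquad b+1<\min(N,M/2).
\end{equation}

\medskip
\noindent\textit{Step 3. Deep removals are rare}.
We show that $\eta$ can be chosen so that
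\begin{equation}\label{omega}
\omega:=\PP\{Y>b/2,\ X\le b/4\}\le\frac V{2M^2}.
\end{equation}
Fix a smooth nonincreasing function $\chi$, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$.
Put $D(n)=\EE[\chi(Y'/b)\mid Y=n]-\chi(n/b)$. By stationarity $\sum_ny_nD(n)=0$.

If $n\le b/8$, then $D(n)\ge-\PP\{A>b/8\}\ge-C/b^2$.

If $b/8<n\le b/2$, then $Y'\le n+\zeta$, where $\zeta=A'-1-J\one\{J\le b/8\}$. By \eqref{mean},
$$
\EE\zeta\le C_1V/M+\sum_{b/8<k\le M}k\mu_k\le(C_1+8)V/b .
$$
By \eqref{half}, $q_k\le2\mu_k$ for $k\le b/8$, so $\EE\zeta^2\le CV$.
Since $\chi'\le0$, Taylor's formula gives $D(n)\ge-CV/b^2$.

Finally, considering the event $A'=0$, we get $\sum_{n>b/2}y_nD(n)\ge\kappa\omega$.
Altogether $\omega\le CF(b)V/b^2\le C\eta V/M^2$, where $C$ does not depend on $\eta$.
We fix $\eta$ so small that \eqref{omega} holds.

\medskip
\noindent\textit{Step 4. From the level $b$ down to $b/\Lambda$}.
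We show that
\begin{equation}\label{doub}
F(z)\ge c(z+1)^2/M^2,\qquad b/\Lambda<z\le2M .
\end{equation}
Put $h=\lfloor b/(3\Lambda)\rfloor$. For large $b_0$ we have $h\ge b/(4\Lambda)$ and $h\ge8a$.
Fix a constant $p\ge8$ such that
\begin{equation}\label{p}
(e^{p/4}-1)/p\ge256\,\Lambda^2(1+\Lambda)e^{\bar\rho},
\end{equation}
and put $\Phi(z)=e^{pz/h}-e^{2p}$.
Let $s>0$ be the minimum of $F(z)/\Phi(z)$ over the integers $2h<z\le2b$, attained at $n$.
Then $F\ge s\Phi$ at all integers of $[0,2b]$.
Since $3h\le b/\Lambda$ and $\Phi(3h)\ge1$, it is enough to prove that $s\ge cb^2/M^2$.

If $n>b$, this follows from the definition of $b$ and from $\Phi(2b)\le C$.
So let $n\le b$, and let $t$ be the tangent to $s\Phi$ at $n$. Its slope is $\gamma=s(p/h)e^{pn/h}\le Cs/h$.
The required bound on $s$ therefore holds unless
\begin{equation}\label{gam}
\gamma<\frac{\kappa\eta h}{8(1+\Lambda)M^2}.
\end{equation}
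We assume \eqref{gam} and contradict Lemma~\ref{l2} for the pair $(F,F_X)$.

We have $t(z)\le0$ for $z\le n-h/8$.
Hence $t(a)\le0$, and $F_X(i)\ge t(i+a-\Delta)$ holds trivially for $i\le n-h/4$.
Let $n-h/4<i\le n+1$, so that $h<i\le b+1$. We claim that
\begin{equation}\label{Pi}
\Pi:=\PP\{\max(i,k)<Y\le i+k\}\ge(1+\Lambda)\gamma kG(k),\qquad h<k\le M .
\end{equation}
There are at least $h/2$ integers $z$ in $(i+k-h/2,\,i+k]$.
Each of them satisfies $\max(i,k)<z\le2M$ and $z>n+h/4$.
Put $\Gamma=8(1+\Lambda)\gamma k/(\kappa h)$.
If $z>b$, then $F(z)/(z+1)\ge\eta k/M^2\ge\Gamma$ by \eqref{gam}.
If $z\le b$, then $k\le b\le4\Lambda h$ and $F(z)\ge s\Phi(z)\ge(\gamma h/p)(e^{p/4}-1)$, so by \eqref{p}
$$
\frac{F(z)}{z+1}\ge\frac{\gamma hk(e^{p/4}-1)}{2pb^2}\ge\Gamma .
$$
In either case $h\Gamma\le1$, because $z>h$. Summing \eqref{haz} over these $z$, we get
$$
\Pi\ge\frac{\kappa h\Gamma}2\,G(i+k)=\frac{\kappa h\Gamma}2\,\big(G(\max(i,k))-\Pi\big).
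$$
By \eqref{half}, $G(\max(i,k))\ge G(k)/2$. Hence $\Pi\ge\kappa h\Gamma G(k)/8$, which is \eqref{Pi}.

Put $J^*=J\one\{J\le h\}$. From \eqref{bF} and \eqref{Pi},
$$
F_X(i)\ge s\,\EE\Phi(i+J^*)+\gamma\sum_{h<k\le M}k\mu_k+\frac{\Lambda\gamma}M\sum_{h<k\le M}k^2\mu_k .
$$
Since $s\Phi\ge t$ and $q_k\ge\mu_k$, \eqref{mean} gives $F_X(i)\ge t(i+a-\Delta)$.
For $i=n+1$ we use the stronger bound
$$
s\Phi(n+j)\ge t(n+j)+\frac{\gamma p}{2h}j^2\ge t(n+j)+\frac{\Lambda\gamma}Mj^2,\qquad j\ge0,
$$
with $j=1+J^*$. It gives $F_X(n+1)\ge t(n+1+a-\Delta)+\gamma\Lambda V/M$.
In view of \eqref{Lam}, this contradicts Lemma~\ref{l2}. Thus \eqref{doub} is proved.

\medskip
\noindent\textit{Step 5. The remaining levels}.
Put
$$
\varphi(z)=(z-a)^++\frac\Lambda M\big((z-a)^+\big)^2,\qquad\hat G(z)=\min(1,2G(z)).
$$
By \eqref{haz} and \eqref{doub} there is $s_0=c/M^2$ such that
\begin{equation}\label{goal}
y_z\ge s_0\varphi(z)\hat G(z)
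\end{equation}
for $b/\Lambda<z\le2M$. The proposition will follow once \eqref{goal} is extended to $z\le b/\Lambda$, where $\hat G=1$.

Suppose that it fails there. Let $s$ be the minimum of $y_z/\varphi(z)$ over the integers $a<z\le b/\Lambda$, attained at $n$.
Then $0<s<s_0$, and $y_z\ge s\varphi(z)\hat G(z)$ for all $z\le2M$. Also $n+1\le b/4$ for large $b_0$.

Introduce a random variable $\tilde J$ with
$$
\PP\{\tilde J=k\}=q_k\hat G(n+1+k),\qquad1\le k\le M,
$$
and with the remaining mass at $0$.
For $1\le k\le b/2$ this probability equals $q_k$, by \eqref{half}.
Therefore \eqref{bx} and the monotonicity of $\hat G$ give
\begin{equation}\label{xi}
x_i\ge s\,\EE\varphi(i+\tilde J),\qquad1\le i\le n+1 .
\end{equation}
For $b/2<k\le M$ we have $\PP\{\tilde J=k\}\ge\mu_k-q_k\PP\{k<Y\le k+n+1\}$.
The subtracted terms add up to at most $\PP\{Y>b/2,\,X\le n+1\}\le\omega$.
So \eqref{mean} and \eqref{omega} yield
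$$
\EE\tilde J\ge a-C_1V/M-M\omega\ge a-\Delta,\qquad\EE(1+\tilde J)^2\ge V-M^2\omega\ge V/2 .
$$

Let $t$ be the tangent to $s\varphi$ at $n$. Its slope $\gamma$ is at most $3s$, because $n\le M/\Lambda$.
By convexity $t(a)\le s\varphi(a)=0$, and \eqref{xi} gives $x_i\ge t(i+a-\Delta)$ for $1\le i\le n$.
Since $s\varphi(n+j)=t(n+j)+s\Lambda j^2/M$ for $j\ge0$, \eqref{xi} and \eqref{Lam} also give
$$
x_{n+1}-t(n+1+a-\Delta)\ge\frac{s\Lambda V}{2M}\ge\frac{7s\Delta}{2\kappa}>\frac{\gamma\Delta}\kappa .
$$
This contradicts Lemma~\ref{l2} for the pair $(y,x)$, and Proposition~\ref{p1} is proved.

\subsection{Loss probability}

\noindent\textit{Upper bound}. For the rule \eqref{rule} we already know that $L\le\ell$, and the case $aK\le1$ is covered by \eqref{small}.
Let $aK>1$. By \eqref{conv} and \eqref{large}, $y_n\le C/K$ for $n\le3K$.
Under Option 2, $R>0$ means that $J=K<Y$, and then $W'=Y-K-1$. So
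$$
\EE\,[g_0(W');R>0]=q_K\sum_{j\ge0}e^{-\theta j}y_{K+1+j}\le\frac{6a}K\Big(\frac C{\theta K}+e^{-2\theta K}\Big)\le\frac C{K^2}.
$$
The first inequality in \eqref{large} with $n=0$ now gives $y_0\le C/(aK^2)$, as required.

\medskip
\noindent\textit{Lower bound}. Take any rule that satisfies \eqref{red}, and put $n=\lceil a+1/a\rceil$.
Then $\theta n\le C$, so $w_i\le Cw_0$ for $i\le n$ by \eqref{growth}.
If $G(n)\ge1/2$, then Proposition~\ref{p1} and \eqref{conv} give
$$
\frac c{a\ell^2}\le y_n\le Cw_0 .
$$
Otherwise $n'=\min(n,M)$ satisfies $1/2\le F(n')\le\PP\{W\le n'\}\le C\ell w_0$.
In both cases $w_0\ge c/(\ell(1+a\ell))$. This completes the proof of Theorem~\ref{t2}.

\section{Conclusion}

The comparable performance of renovation and RED, observed numerically in \cite{KR17,KR18}, holds up to a constant factor when $\rho\le1$.
In overload, with a large target mean $\ell\le(1-\delta)N$, it holds for the excess loss only while $(\rho-1)\ell$ is bounded.
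At a fixed load $\rho>1$ no choice of $(q_k)$ closes the gap between polynomial and exponential decay.
In the same range of $\ell$, Option 2 improves on Option 1 by a factor of order $1+(\rho-1)\ell$, and a numerical search over $(q_k)$ can improve on the rule \eqref{rule} by at most a constant factor.

The constants in the proofs are far from the best ones, and the exact minimizer for given $N$, $\rho$ and $\ell$ has not been found.
Consecutive losses, waiting times and sources that react to losses have not been considered.

\end{document}
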